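# On Maps T for which T and −T are Pseudomonotone with Respect to a Cone

Claude

*Autonomous unpublished manuscript*

Bianchi, Hadjisavvas and Schaible found all maps $T$ on $\mathbb R^n$ such that $T$ and $-T$ are pseudomonotone. We study the same question for the operators of vector variational inequalities. The ordering cone $C$ is proper and the values $T(x)$ are surjective, but no regularity is assumed. For semialgebraic $C$ with boundary polynomial $p$, the solutions on $\mathbb R^n$ are characterized by continuity of the cones $T(x)^{-1}C$ together with an identity $p(T(x)v)=g(x)P(x,v)$, where $P$ is a form in the Plücker coordinates of the line $x+\mathbb Rv$. On an open convex subset the same holds apart from one scalar pseudoaffine factor for each facet. For arbitrary proper $C$, we show that $T$ is locally algebraic, up to automorphisms of $C$, on every accessibility class of its kernels that has positive measure. This follows from an algebraicity theorem for Lipschitz totally geodesic distributions of any codimension in flat space.

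*Keywords:* Pseudoaffine map, vector variational inequality, line complex, Killing tensor, totally geodesic distribution

*2020 Mathematics Subject Classification:* 47H05, 26B25, 14P10, 53A25, 58A30

## 1. Introduction

Pseudoaffine maps play the same part for variational inequalities as pseudolinear functions do for optimization [5]. Throughout, $K\subseteq\mathbb R^n$ is nonempty, open and convex. A map $T:K\to\mathbb R^n$ is pseudoaffine if $T$ and $-T$ are pseudomonotone, that is, if $\langle T(x),y-x\rangle$ and $\langle T(y),y-x\rangle$ always have the same sign. On the whole space these maps are known:

**Theorem 1.1.** [4]: *A map $T:\mathbb R^n\to\mathbb R^n$ is pseudoaffine exactly when $T(x)=g(x)(Ax+u)$ with $g$ positive, $A$ skew-symmetric and $u\in\mathbb R^n$.*

With several criteria, $T(x)$ becomes a linear map into $\mathbb R^k$. This space is ordered by a *proper* cone $C$, that is, a closed, convex, pointed cone with nonempty interior. Let $\mathcal L$ be the set of *surjective* linear maps $\mathbb R^n\to\mathbb R^k$. As in the theory of vector equilibrium problems [3], a map $T:K\to\mathcal L$ is pseudomonotone if
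$$T(x)(y-x)\notin-\operatorname{int}C\ \Rightarrow\ T(y)(y-x)\notin-\operatorname{int}C .$$
We call $T$ *$C$-pseudoaffine* if $T$ and $-T$ are pseudomonotone. Write $C_x=T(x)^{-1}C$, and $C_x^\circ$ for its interior. Then $T$ is $C$-pseudoaffine if and only if
$$v\in C_x^\circ\iff v\in C^\circ_{x+tv}\qquad\text{whenever }x,\ x+tv\in K. \tag{1}$$
The cone $C_x$ determines $T(x)$ up to the group $\operatorname{Aut}C$ of linear automorphisms of $C$.

What replaces Theorem 1.1 in this setting? Call $S$ *skew-affine* if each of its rows has the form $Ax+u$ with $A$ skew-symmetric. The obvious candidates are the maps
$$T(x)=G(x)S(x),\qquad G(x)\in\operatorname{Aut}C,\quad S\text{ skew-affine}. \tag{2}$$
They satisfy (1), but already for the Lorentz cone in $\mathbb R^3$ there are other solutions (Example 4.2). The correct answer needs two notions.

A *line polynomial* of degree $d$ is a polynomial $P(x,v)$, homogeneous of degree $d$ in $v$, such that $P(x+tv,v)=P(x,v)$. These are the Killing tensors of flat space. They are exactly the forms of degree $d$ in the Plücker coordinates $v_i$ and $x_iv_j-x_jv_i$ [19]. In degree one they are the functions $\langle Ax+u,v\rangle$ of Theorem 1.1.

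If $C$ is semialgebraic, then $\partial C$ is a semialgebraic set of pure dimension $k-1$. Hence the polynomials vanishing on $\partial C$ are the multiples of a squarefree form $p$, the *boundary polynomial* of $C$. The irreducible real factors of $p$ are irreducible over $\mathbb C$, since their real zeros are Zariski dense in their complex zeros. The linear factors correspond to the facets of $C$. For the semidefinite cone, $p$ is the determinant.

Our main result is the following. Continuity of $x\mapsto C_x$ refers to the Hausdorff distance between the intersections with the unit ball.

**Theorem 1.2.** *Let $C$ be a proper semialgebraic cone with $r$ facets and with boundary polynomial $p$ of degree $d$. A map $T:K\to\mathcal L$ is $C$-pseudoaffine if and only if $x\mapsto C_x$ is continuous and*
$$p(T(x)v)=g(x)\,P_0(x,v)\prod_{i=1}^r\langle T_i(x),v\rangle , \tag{3}$$
*where $g$ has no zeros, $P_0$ is a line polynomial of degree $d-r$, and the $T_i:K\to\mathbb R^n$ are pseudoaffine. If $K=\mathbb R^n$ or $r=0$, then (3) may be replaced by*
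$$p(T(x)v)=g(x)\,P(x,v) \tag{4}$$
*with a line polynomial $P$ of degree $d$.*

For $k=1$, formula (4) is the zero-free case of Theorem 1.1, which we use to treat the facets. For many cones, (4) forces the form (2).

**Corollary 1.3.** *In Theorem 1.2 let $K=\mathbb R^n$ or $r=0$. Suppose that there is no nontrivial relation $\sum a_i\,\partial_ip=0$ with quadratic forms $a_i$. Then the $C$-pseudoaffine maps $K\to\mathcal L$ are exactly those of the form (2). This applies, on every $K$, when $k\ge3$, $d\ge4$ and $p$ defines a nonsingular complex projective hypersurface. Examples are the cones $\{z_0\ge\|z'\|_d\}$ with $d=4,6,\dots$*

The main step is a statement about a single field of forms. Put $\mathcal D=\sum_j v_j\,\partial/\partial x_j$.

**Theorem 1.4.** *Let $q_x(v)$, $x\in K$, be real forms of degree $\delta\ge2$ in $v$, irreducible over $\mathbb C$ and locally Lipschitz in $x$. If $q_x$ divides $\mathcal Dq_x$ for almost every $x$, then $q_x(v)=g(x)P(x,v)$, where $g$ has no zeros and $P$ is a line polynomial.*

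Smooth fields with this divisibility property are called relative Killing tensors. For smooth nondegenerate quadratic forms, Theorem 1.4 is the classical characterization of quadratic line complexes; see [1, 9]. Kruglikov [14, Theorem 4] treats all degrees, but needs two coprime solutions with the same quotient $\mathcal Dq/q$.

When $C$ is not semialgebraic we do not obtain a formula. Algebraicity then comes from the kernels of $T$. A field $H$ of subspaces of $\mathbb R^n$, of constant dimension, is *symmetric* if
$$y-x\in H(x)\iff y-x\in H(y)\qquad(x,y\in K).$$
In geometric terms, $H$ is a totally geodesic distribution. The *classes* of $H$ are those of the equivalence relation generated by $y-x\in H(x)$. A real analytic map or submanifold is called *Nash* if it is locally semialgebraic.

**Theorem 1.5.** *a) Let $H$ be a locally Lipschitz symmetric field on $K$, and $O$ one of its classes. Then $O$ is contained in an irreducible algebraic set $Z$ with the following property: every point of $O$ lies on a Nash submanifold $M\subseteq O$ with $\dim M=\dim Z$, and $H$ is tangent to $M$ and Nash on $M$. In particular, if $O$ has positive measure, then $O$ is open and $H$ is Nash on $O$.*

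*b) Let $C$ be any proper cone and let $T:K\to\mathcal L$ be $C$-pseudoaffine. Then a) applies to $H=\ker T$. Near each point of a class of positive measure, $T(x)=G(x)L(x)$ with $G(x)\in\operatorname{Aut}C$ and $L$ Nash.*

Symmetric fields of hyperplanes were classified on $\mathbb R^n$ in [4], and on spheres by Hangan and Lutz [12]; see also [18]. Lytchak and Radeschi [16] proved algebraicity for singular Riemannian foliations of a whole sphere with closed leaves. Theorem 1.5 is local, allows any codimension and requires no foliation. The idea of propagating algebraicity along chains of subvarieties is used in the holomorphic setting in [2, 13]. Here it has to be carried out with only one derivative, which exists almost everywhere.

The sufficiency in Theorem 1.2 is easy. By continuity and convexity, $\{(x,v):v\in C_x^\circ\}$ is open and $\{(x,v):v\in C_x\}$ is closed. If $p(T(x)v)\ne0$, then (3) shows that $v\notin\partial C_{x+tv}$ for all admissible $t$, so (1) holds for this $v$. Such $v$ are dense, hence $v\in C_x$ always implies $v\in C_{x+tv}$. Now let $v\in C_x^\circ$ and $y=x+tv$. Every $v'$ near $v$ lies in $C_{y-tv'}$ and therefore in $C_y$. Thus $v\in C_y^\circ$.

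Section 2 shows that Lipschitz continuity is automatic. Theorem 1.4 is proved in Section 3, and Theorem 1.2 and its corollary in Section 4. Section 5 studies symmetric fields along their own lines, and Section 6 proves Theorem 1.5. We write $D$ for the differential and $[q]$ for the projective class of $q$. Standard facts on semialgebraic sets are taken from [6].

## 2. Reduction to the Lipschitz case

In this section $C$ is any proper cone and $T:K\to\mathcal L$ is $C$-pseudoaffine.

**Proposition 2.1.** *For each $x_0\in K$ there are a unit vector $e$ and constants $\rho,c>0$ such that, for $x,x'$ near $x_0$, the ball $B(e,\rho)$ lies in $C_x^\circ$ and*
$$\operatorname{dist}(u,C_{x'})\le c\,\|u\|\,\|x-x'\|\qquad\forall u\in C_x. \tag{5}$$

**Proof.** Choose $y_1,\dots,y_n\in K$ such that the vectors $y_i-x_0$ are independent and lie in $C_{x_0}^\circ$. By (1), $y_i-x_0\in C^\circ_{y_i}$. For $x$ near $x_0$ we still have $y_i-x\in C^\circ_{y_i}$, hence $y_i-x\in C_x^\circ$. By convexity there is an open cone $\Gamma\supseteq B(e,\rho)$ which lies in $C_x^\circ$ for all $x$ in some ball $B(x_0,3\varepsilon)\subseteq K$.

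Let $x,x'\in B(x_0,2\varepsilon)$, and let $u\in C_x^\circ$ with $\|u\|=\varepsilon$. If $x-x'\in\Gamma$, put $y=x+u$. Then $u\in C_y^\circ$, so $y-x'=u+(x-x')$ lies in $C_y^\circ$, and by (1) in $C^\circ_{x'}$. If $x'-x\in\Gamma$, the same argument with $y=x-u$ gives $u+(x'-x)\in C^\circ_{x'}$. In both cases (5) holds with $c=1/\varepsilon$.

For arbitrary $x\neq x'$ near $x_0$, pass through $x''=x+2\rho^{-1}\|x-x'\|e$, for which $x''-x$ and $x''-x'$ belong to $\Gamma$. □

Thus $x\mapsto C_x$ is continuous. Taking limits, (1) also holds for the closed cones $C_x$. It therefore holds for their boundaries, and for $H(x)=\ker T(x)=C_x\cap(-C_x)$.

**Proposition 2.2.** *The field $H=\ker T$ is symmetric and locally Lipschitz.*

**Proof.** Symmetry has just been observed. The field has closed graph and constant dimension, so it is continuous. We claim that for some $c'$ and all $x$ near $x_0$,
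$$\operatorname{dist}(u,H(x))\le c'\|u+u'\|\qquad\forall u,u'\in C_x. \tag{6}$$
Otherwise there are $x_j\to x_0$ and $u_j,u_j'\in C_{x_j}$ with $\operatorname{dist}(u_j,H(x_j))=1$ and $u_j+u_j'\to0$. Moving a vector of $H(x_j)$ from $u_j$ to $u_j'$, we may take $u_j\perp H(x_j)$. A cluster point of $(u_j)$ is then a unit vector that lies in $H(x_0)$ and is orthogonal to it, which is absurd.

If $h\in H(x)$ is a unit vector, (5) gives $u,u'\in C_{x'}$ within $c\|x-x'\|$ of $h$ and $-h$ respectively. By (6), $\operatorname{dist}(h,H(x'))\le c(1+2c')\|x-x'\|$. □

## 3. Fields of irreducible forms

Let $q$ be as in Theorem 1.4.

**Lemma 3.1.** *The map $x\mapsto[q_x]$ is real analytic.*

**Proof.** The hypotheses survive multiplication by a Lipschitz function without zeros. So we may assume locally that $q$ takes values in an affine hyperplane $q_{x_0}+W$ that does not contain $0$. Let $\Pi_q$ be the orthogonal projection of the forms of degree $\delta+1$ onto the orthogonal complement of the multiples of $q$. For $w\in W$ put $A_j(q)w=\Pi_q(v_jw)$. The $A_j$ are analytic in $q$, and $\sum_jA_j(q)\partial_jq=0$ almost everywhere.

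Let $\xi\ne0$ and $\sum\xi_jA_j(q)w=0$. Then $q$ divides $\langle\xi,v\rangle w$. Since $q$ is irreducible and $\delta\geq2$, $w$ is proportional to $q$, so $w=0$. Hence $q$ is a weak solution of the system
$$\sum_{i,j}\partial_i\big(A_i(q)^*A_j(q)\,\partial_jq\big)=0,$$
which satisfies the Legendre–Hadamard condition and has Lipschitz coefficients. Schauder theory [11, Chapter 5] shows successively that $q$ is $C^{1,\alpha}$, $C^{2,\alpha}$, and so on. Smooth solutions of analytic elliptic systems are analytic [17]. □

**Lemma 3.2.** *The map $x\mapsto[q_x]$ is rational.*

**Proof.** Normalize $q$ to be analytic, and extend it holomorphically to a complex ball $B$ on which it remains irreducible. There $\mathcal Dq=\lambda q$, with $\lambda$ linear in $v$ and holomorphic in $x$. It suffices to prove rationality on some open subset of $B$.

We work in $\mathbb P=\mathbb{CP}^n$. For $y\in B$, let $Z_y\subseteq\mathbb P$ be the irreducible cone of degree $\delta$ formed by the lines through $y$ whose directions annihilate $q_y$. Let $[F_y]$ be its equation. We must show that $[F_y]$ is rational in $y$.

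Choose $x_0\in B$ and a nonsingular zero $v_0$ of $q_{x_0}$. Take affine coordinates $(t,z)\in\mathbb C\times\mathbb C^{n-1}$ with $x_0=0$ and $v_0=(1,0)$, and corresponding homogeneous coordinates $[s:t:z]$. The lines near $\ell_0=\{z=0\}$ are
$$\ell(a,b)=\{z=sa+tb\}.$$
Put $h(a,b)=q_{(0,a)}(1,b)$. Its partial gradient $h_b$ is nonzero at the origin, so $\Sigma=\{h=0\}$ is, near $\ell_0$, a manifold of lines of dimension $2n-3$.

Integrating $\mathcal Dq=\lambda q$ shows that $q_{(t,a+tb)}(1,b)$ is a nonzero multiple of $h(a,b)$ for small $t$. So for $y$ near $x_0$, the set $\Sigma_y$ of lines of $\Sigma$ through $y$ sweeps out an open piece of $Z_y$. We distinguish the classical cases of a general and a special complex; compare [10, Chapter 4].

*Case 1: $h_a$ and $h_b$ are independent at points of $\Sigma$ arbitrarily near $\ell_0$.* Moving $(x_0,v_0)$ slightly, we may suppose that they are independent at $\ell_0$.

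The lines through $y=[s:t:z]$ form the affine subspace $sa+tb=z$. For every $y\in\ell_0$, the restriction of $h$ to this subspace has nonzero differential at the origin, because $sh_b-th_a\ne0$. Restrict $\Sigma$ to a small ball. By compactness of $\ell_0$ and the implicit function theorem, $\ell_0$ has a connected neighborhood $U$ in $\mathbb P$ such that, for $y\in U$, the set $\Sigma_y$ is a nonempty connected manifold varying holomorphically with $y$.

Let $I(y)$ be the space of forms of degree $\delta$ that vanish on all lines of $\Sigma_y$. Locally on $U$ it is defined by linear equations with holomorphic coefficients. Near $x_0$ it equals $\mathbb CF_y$, by irreducibility. Thus $I(y)$ is one-dimensional for generic $y\in U$, and Cramer's rule extends $[F_y]$ meromorphically to $U$.

A meromorphic function on $U$ is rational on every projective line in $U$ on which it is defined. Take affine coordinates whose axes all have directions close to $v_0$. Then $[F_y]$ is rational in each coordinate separately near $x_0$, and hence rational [7, Chapter IX, §5].

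*Case 2: $h_a=\mu h_b$ on $\Sigma$ near $\ell_0$, for a holomorphic function $\mu$.* For $\ell=\ell(a,b)\in\Sigma$ and $y\in\ell$ near $x_0$, the tangent hyperplane of $Z_y$ along $\ell$ is now independent of $y$. It is
$$\pi(\ell)=\{h_b\cdot(z-sa-tb)=0\}.$$
After moving $(x_0,v_0)$, the map $\pi$ is a submersion of $\Sigma$ onto a submanifold $Y$ of the dual space $\mathbb P^*$. Let $m=\dim Y$ and $\eta_0=\pi(\ell_0)$. We regard a point $y\in\mathbb P$ as a hyperplane $y^\perp$ of $\mathbb P^*$. For $\eta\in Y$, the points $y$ such that $y^\perp$ is tangent to $Y$ at $\eta$ form a linear space $\Lambda_\eta\subseteq\eta$ of dimension $n-1-m$.

Differentiate the equation of $\pi(\ell)$ along $\Sigma$, and evaluate it at $[s:t:sa+tb]$. The result is $-h_b\cdot(s\,da+t\,db)$. Since the tangent space of $\Sigma$ is given by $h_b\cdot(\mu\,da+db)=0$, the result vanishes identically exactly when $[s:t]=[\mu:1]$. So $\ell$ meets $\Lambda_{\pi(\ell)}$ in a single point $f(\ell)$, and $f(\ell_0)\ne x_0$. In particular $x_0^\perp$ is transversal to $Y$ at $\eta_0$.

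The lines in $\eta$ that meet $\Lambda_\eta$ in a single point form a manifold of dimension $(n-1-m)+(n-2)$. This is also the dimension of $\pi^{-1}(\eta)$, which is therefore open in that manifold. Thus $\pi^{-1}(\eta_0)$ contains all lines in $\eta_0$ through $f(\ell_0)$ that are close to $\ell_0$. It follows that the map
$$\{(\ell,y):\ell\in\Sigma,\ y\in\ell\}\to\{(\eta,y):\eta\in Y,\ y\in\eta\},\qquad(\ell,y)\mapsto(\pi(\ell),y),$$
is a submersion at $(\ell_0,x_0)$.

Shrinking $Y$, we conclude that for $y$ near $x_0$ the manifold $Y\cap y^\perp$ lies in the dual variety $Z_y^*$. It also contains the tangent hyperplanes of an open piece of $Z_y$. Hence the irreducible variety $Z_y^*$ has dimension $m-1$. Since $Z_y$ is not a hyperplane, $m\geq2$.

Choose points $y_1,\dots,y_m\in\eta_0$ near $x_0$, and $y_\infty\notin\eta_0$, such that the ratios $u_i=y_i/y_\infty$ of linear forms on $\mathbb P^*$ are local coordinates on $Y$. Each level set of each $u_i$ is one of the algebraic sections $Y\cap y^\perp$ just found. As $m\ge2$, the affine coordinates of a point of $Y$ are algebraic in each $u_i$ separately. They are therefore algebraic [7, Chapter IX, §5], and $Y$ lies in an irreducible variety $\overline Y$ of dimension $m$.

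By Bertini's theorem, $\overline Y\cap y^\perp$ is irreducible for generic $y$. For such $y$ near $x_0$ it equals $Z_y^*$, and biduality [10, Chapter 1] gives
$$Z_y=(\overline Y\cap y^\perp)^*.$$
So $[F_y]$ agrees generically with a map whose graph is constructible. In characteristic zero such a map is generically rational. □

**Proof of Theorem 1.4.** We may take $q$ analytic. By Lemma 3.2 there is a real polynomial $P(x,v)$, whose coefficients in $\mathbb R[x]$ have no common factor, such that $P(x,\cdot)=\gamma(x)q_x$ with $\gamma$ analytic on $K$. If $\gamma$ had a zero, these coefficients would all vanish on a piece of a complex hypersurface, and so would have a common factor. Thus $\gamma$ has no zeros.

Now $P$ divides $\mathcal DP$ in $\mathbb R(x)[v]$, and by Gauss's lemma also in $\mathbb R[x,v]$. But $\mathcal D$ lowers the degree in $x$. Hence $\mathcal DP=0$, which says that $P$ is a line polynomial. □

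## 4. The case where C is semialgebraic

Let $T$ be $C$-pseudoaffine, with $C$ semialgebraic, and put $p_x=p\circ T(x)$. Since $T(x)$ is surjective, $p_x$ generates the ideal of $\partial C_x$. Its irreducible factors are those of $p$ composed with $T(x)$.

**Lemma 4.1.** *The irreducible factors of $p_x$ can be numbered and normalized as locally Lipschitz fields $q^1_x,\dots,q^s_x$ on $K$. For almost every $x$, each $q_x^i$ divides $\mathcal Dq_x^i$.*

**Proof.** Fix $x_0$, and take $e,\rho$ from Proposition 2.1. For $w\in\partial C_{x_0}$ and $x$ near $x_0$, let $b_x(w)$ be the unique point of $w+\mathbb Re$ on $\partial C_x$. It is bounded in $x$, because $B(e,\rho)\subseteq C_x$ and $-e$ stays away from $C_x$. By (5) and the same inclusion, it is Lipschitz in $x$.

Let $N$ be the dimension of the space of forms of degree $d$. Choose $w_1,\dots,w_{N-1}\in\partial C_{x_0}$ that impose independent conditions on this space. For $x$ near $x_0$, the equations $p_x(b_x(w_j))=0$ determine $[p_x]$, which is therefore Lipschitz.

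Consider the multiplication map $([q^1],\dots,[q^s])\mapsto[q^1\cdots q^s]$, where the degrees are those of the factors of $p$. It is proper, and its fiber over $[p_{x_0}]$ consists of permutations of one tuple. It is an immersion at that tuple: if $\sum_i\dot q^i\prod_{j\ne i}q^j$ is proportional to $\prod_jq^j$, then each $q^i$ divides $\dot q^i$. Hence the factors can be numbered locally in a Lipschitz way. Since $K$ is simply connected, the numbering and a normalization extend to $K$.

Let $\tilde p_x=\prod_iq_x^i$, and let all the factors be differentiable at $x$. If $v\in\partial C_x$, then $v\in\partial C_{x+tv}$, so $\tilde p_{x+tv}(v)=0$ for small $t$. Thus $\mathcal D\tilde p_x$ vanishes on $\partial C_x$ and is divisible by $\tilde p_x$. The product rule and coprimality finish the proof. □

**Proof of Theorem 1.2.** Only necessity remains. Continuity was shown in Section 2. Theorem 1.4 applies to each nonlinear factor in Lemma 4.1, and the product of the resulting line polynomials is $P_0$.

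Let $q_x(v)=\langle T_i(x),v\rangle$ be a linear factor. On a compact convex subset of $K$ with nonempty interior we have $|\mathcal Dq_x(v)|\le c\|v\|\,|q_x(v)|$ for almost every $x$. By Fubini's theorem and integration, almost every segment $[x,x+v]$ in this subset satisfies
$$q_{x+v}(v)=\theta\,q_x(v)\quad\text{for some }\theta\in\big[e^{-c\|v\|},e^{c\|v\|}\big].$$
By continuity every segment does, so $T_i$ is pseudoaffine. This proves (3). If $K=\mathbb R^n$, Theorem 1.1 turns (3) into (4). The proof of sufficiency in Section 1 applies to (4) without change. □

**Proof of Corollary 1.3.** The hypothesis also excludes relations with linear or constant coefficients. Let $L\in\mathcal L$, and let $Q:\mathbb R^n\to\mathbb R^k$ be a homogeneous polynomial map of degree at most two. Then
$$\langle\nabla p(Lv),Q(v)\rangle\equiv0\ \Rightarrow\ Q=0. \tag{7}$$
To see this, split $\mathbb R^n=\mathbb R^k\oplus\ker L$ and expand in the variables of $\ker L$.

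By (7) and Euler's identity, $L\mapsto[p\circ L]$ is an immersion on $\mathcal L$ modulo positive scalars. It is semialgebraic and equivariant under $GL_n(\mathbb R)$, which acts transitively on $\mathcal L$. Hence it is a finite covering of an embedded orbit. By (4), $x\mapsto[p_x]$ is analytic. It therefore lifts to an analytic map $L:K\to\mathcal L$ with $L(x_0)=T(x_0)$, which we scale so that $p(L(x)v)$ is a constant multiple of $P(x,v)$.

By (7) for constant $Q$, the form $p\circ L$ determines $\ker L$. So $L(x)C_x$ is one of the finitely many cones $\gamma C$ with $\gamma\in GL_k(\mathbb R)$ and $[p\circ\gamma]=[p]$. By continuity it is always $C$. Thus $T(x)=G(x)L(x)$ with $G(x)\in\operatorname{Aut}C$.

Finally $\mathcal D\,p(L(x)v)=0$, so (7) gives $\mathcal D(L(x)v)=0$. Each row of $L$ and its negative are then monotone, and $L$ is skew-affine by [4, Proposition 1.3]. The converse was noted in Section 1.

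For the last assertion, a nonsingular $p$ in $k\ge3$ variables is irreducible, so $r=0$. Its partial derivatives form a regular sequence, so every nontrivial relation among them has degree at least $d-1\ge3$. □

**Example 4.2.** Let $C=\{z_0\ge\|z'\|_2\}\subseteq\mathbb R^3$ and $p=z_0^2-\|z'\|_2^2$. For $x\in\mathbb R^3$ put $w=(-x_2,x_1)$ and
$$T(x)v=\big(v_3,\ (I+ww^{\top})^{1/2}(v_1,v_2)\big).$$
Then $p(T(x)v)=v_3^2-v_1^2-v_2^2-(x_1v_2-x_2v_1)^2$ is a line polynomial $P$, so $T$ is $C$-pseudoaffine.

Suppose that (2) held. Then $p(S(x)v)=\gamma(x)P(x,v)$, and applying $\mathcal D$ shows that $\gamma$ is constant. Taking determinants, $1+x_1^2+x_2^2$ would be a constant multiple of the square of the polynomial $\det S(x)$, which is false.

The scalar factors in (3) are needed on proper subsets. A foliation of a disc by chords has a pseudoaffine normal field, and this field is a multiple of some $Ax+u$ only if the chords lie on concurrent or parallel lines.

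## 5. Line properties of symmetric fields

Let $H$ be a locally Lipschitz symmetric field of codimension $k$. A *chart* is a splitting $\mathbb R^n=E\oplus E'$ together with the open set $\Omega=\{x\in K:H(x)\oplus E'=\mathbb R^n\}$. Any two points lie in a common chart.

For $v\in E$ and $x\in\Omega$, let $X_v(x)$ be the vector of $H(x)$ in $v+E'$, and put
$$\varphi_v(x)=x+X_v(x).$$
If $x$ and $y=\varphi_v(x)$ lie in $\Omega$, symmetry gives $X_v(y)=X_v(x)$. So $\varphi_v$ is bi-Lipschitz near $x$, with inverse $\varphi_{-v}$, and $\varphi_{sv}$ is the local flow of $X_v$.

**Lemma 5.1.** *Let $x$ and $y=\varphi_v(x)$ lie in $\Omega$, and let $H$ be differentiable at $x$. Then $D\varphi_v(x)$ is invertible and*
$$D\varphi_v(x)\,X_w(y)=X_w(x)\qquad\forall w\in E. \tag{8}$$
*If $H=\ker T$ with $T$ $C$-pseudoaffine, then also $D\varphi_v(x)\,C_y=C_x$.*

**Proof.** Invertibility holds because $\varphi_v$ is bi-Lipschitz. The point $x_\varepsilon=x-\varepsilon X_w(y)$ equals $\varphi_{-v-\varepsilon w}(y)$. Hence $\varphi_v(x_\varepsilon)+\varepsilon X_w(x_\varepsilon)=y$, and differentiation at $\varepsilon=0$ gives (8).

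For the last assertion let $x_\varepsilon=x-\varepsilon u$ with $\varepsilon>0$ small. Since $y-x\in H(y)$ and $X_v(x_\varepsilon)\in H(x_\varepsilon)$,
$$u\in C_y\iff y-x_\varepsilon\in C_y\iff y-x_\varepsilon\in C_{x_\varepsilon}\iff\varphi_v(x)-\varphi_v(x_\varepsilon)\in C_{x_\varepsilon}.$$
Dividing by $\varepsilon$ and using continuity of the cones, we get $C_x^\circ\subseteq D\varphi_v(x)C_y\subseteq C_x$. The middle set is closed, so it equals $C_x$. □

We say that a continuous function $f$ on an open subset of an affine space has *degree $\le d$* if locally $bf=a$, with polynomials $a$ and $b\neq0$ of degree at most $d$. On a connected set, any such local relation holds globally. We use four elementary facts.

(F1) In one variable such an $f$ is analytic. If $\alpha,\beta$ are polynomials of degree $\le d$ and $\beta f-\alpha$ has $2d+1$ zeros, counted with multiplicity, then $\beta f=\alpha$. This is seen by writing $f$ in lowest terms.

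(F2) A continuous pointwise limit of functions of degree $\le d$ has degree $\le d$. Normalize the pairs $(a,b)$ and pass to a subsequence.

(F3) Restriction to an affine subspace preserves degree $\le d$. This is clear for generic translates of the subspace, and (F2) gives the rest.

(F4) A continuous function on a box that has degree $\le d$ in each variable separately is rational. Indeed, fix $2d+1$ values $s_i$ of the last variable. By induction the functions $f(\cdot,s_i)$ are rational. The equations $\beta(t,s_i)f(t,s_i)=\alpha(t,s_i)$ are linear in the $2d+2$ coefficients of $\alpha(t,\cdot)$ and $\beta(t,\cdot)$, so they have a nonzero solution that is polynomial in $t$. Now apply (F1) for each $t$.

For $U\subseteq K$ open, let $\mathcal R_d(U)$ be the set of locally Lipschitz functions on $U$ whose restriction to $U\cap(x+H(x))$ has degree $\le d$ for every $x\in K$. Affine functions belong to $\mathcal R_1(K)$.

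**Lemma 5.2.** *In any chart, the components of $X_w$ belong to $\mathcal R_k(\Omega)$.*

**Proof.** Let $y_0\in\Omega\cap(x_0+H(x_0))$. Take a second chart containing $x_0$ and $y_0$, with maps $\psi_v$, and let $y_0=\psi_{v_0}(x_0)$. Let $(x,v)$ be near $(x_0,v_0)$, with $H$ differentiable at $x$. By (8), $H(\psi_vx)=D\psi_v(x)^{-1}H(x)$. This is the kernel of a $k\times n$ matrix that is affine in $v$. By Cramer's rule, $v\mapsto X_w(\psi_vx)$ has degree $\le k$. By Rademacher's theorem and (F2), the same holds for $x=x_0$. □

The next proposition is the key step. It differentiates $H$ only once, and rationality along lines supplies the higher derivatives.

**Proposition 5.3.** *Let $U\subseteq\Omega$ be open, $f\in\mathcal R_d(U)$, $w\in E$, and $U'=\{y\in U:[y,\varphi_wy]\subseteq U\}$. Then $f\circ\varphi_w\in\mathcal R_{d'}(U')$, where $d'$ depends only on $d$ and $n$.*

**Proof.** Call a function *tame* if, up to a null set, its domain is a countable union of measurable sets on each of which it is Lipschitz. A tame function has an approximate differential almost everywhere, again written $D$; see [8, §3.1]. This differential is unaffected, almost everywhere, by changes on null sets. It obeys the product rule, and the chain rule for bi-Lipschitz changes of variable. A semialgebraic function of finitely many tame functions is tame, since a semialgebraic function is smooth on the strata of a finite stratification.

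By (F3), $s\mapsto f(\varphi_{sw}y)$ has degree $\le d$. Let $f_j(y)$ be its $j$-th derivative at $s=0$. By (F1), $f_j(y)$ is locally a semialgebraic function of $2d+1$ values $f(\varphi_{s_iw}y)$, which are Lipschitz in $y$. So $f_j$ is tame. Moreover
$$f_{j+1}=Df_j\cdot X_w\quad\text{almost everywhere}. \tag{9}$$
Indeed, suppose $f_j$ agrees with a Lipschitz function on a measurable set $A$. Since $1_A\circ\varphi_{sw}\to1_A$ locally in $L^1$ as $s\to0$, for almost every $y\in A$ we have $\varphi_{sw}y\in A$ along a sequence $s\to0$. Both sides of (9) can be computed along this sequence.

Fix $y_0\in U'\cap(x_0+H(x_0))$. Take $\psi_v$ and $v_0$ as in Lemma 5.2, and let $(x,v)$ range over a small product of balls around $(x_0,v_0)$. We claim that for each $j$,
$$b(x,v)\,f_j(\psi_vx)=a(x,v)\quad\text{for almost every }(x,v), \tag{10}$$
where $a(x,\cdot)$ and $b(x,\cdot)\ne0$ are polynomials with coefficients measurable in $x$, and their degrees are at most a number $d_j$ depending only on $d,j,n$. For $j=0$ such polynomials exist for every $x$, by hypothesis, and the next paragraph shows how to choose them measurably. Assume (10) for some $j$.

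We first make the coefficients tame. By Fubini's theorem we can choose finitely many points $v_i$ such that (10) holds at each $v_i$ for almost every $x$, and no nonzero polynomial of degree $\le2d_j$ vanishes at all of them. The linear system
$$\tilde b(v_i)\,f_j(\psi_{v_i}x)=\tilde a(v_i)$$
then has a nonzero solution $(\tilde a,\tilde b)$ of degree $\le d_j$ for almost every $x$. Choose it as a semialgebraic function of the numbers $f_j(\psi_{v_i}x)$, so that its coefficients are tame in $x$. The polynomial $\tilde ab-a\tilde b$ vanishes at all $v_i$, hence identically. Also $\tilde b\ne0$, since otherwise $\tilde a=0$. So we may replace $(a,b)$ by $(\tilde a,\tilde b)$.

Now differentiate (10) in $x$, for almost every fixed $v$. Together with (9) this gives
$$f_{j+1}(\psi_vx)=b^{-2}\,(b\,D_xa-a\,D_xb)\;D\psi_v(x)^{-1}X_w(\psi_vx)$$
almost everywhere. Here $D\psi_v(x)$ is affine in $v$, and the last factor was computed in Lemma 5.2. So (10) holds for $j+1$, with $d_{j+1}=2d_j+2n$.

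Fix an $x$ such that (10) holds for almost every $v$ and all $j\le2d$. The condition
$$\beta(v,s)\sum_{j\le2d}f_j(\psi_vx)\frac{s^j}{j!}-\alpha(v,s)=O(s^{2d+1}),$$
with $\alpha,\beta$ of degree $\le d$ in $s$, is a system of $2d+1$ linear equations in $2d+2$ unknowns over the rational functions of $v$. It has a nonzero polynomial solution whose degree in $v$ is bounded by some $d'=d'(d,n)$, and necessarily $\beta\ne0$. By (F1),
$$\beta(v,s)\,f(\varphi_{sw}\psi_vx)=\alpha(v,s)\qquad(0\le s\le1)$$
for almost every $v$, and by continuity for all $v$.

For all but finitely many $s$ we have $\beta(\cdot,s)\ne0$, so $v\mapsto f(\varphi_{sw}\psi_vx)$ has degree $\le d'$. Let $s\to1$ and $x\to x_0$, and use (F2). □

## 6. The case where C is arbitrary

**Proof of Theorem 1.5.** a) Fix $x_0\in O$. A *chain map* is a map
$$\Phi(v_1,\dots,v_N)=\varphi_{v_N}\circ\dots\circ\varphi_{v_1}(x_0),$$
where each step uses a chart given by coordinate subspaces. It is defined on a box with rational vertices, on which each of the $N$ segments stays in its chart. There are countably many chain maps. Since segments can be subdivided, their images cover $O$.

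By Lemma 5.2 and repeated use of Proposition 5.3, the components of $\Phi$, and those of $X_w\circ\Phi$ in the last chart, have bounded degree in each $v_i$ separately. By (F3) and (F4) they are rational. Being continuous, they are semialgebraic. So $O$ is a countable union of semialgebraic sets, on each of which $H$ is semialgebraic.

Let $\nu$ be the largest dimension of these sets; it is the Hausdorff dimension of $O$. Call a connected $\nu$-dimensional Nash submanifold $M\subseteq O$ a *plaque* if $H$ is Nash on $M$. By stratification, a plaque exists.

Let $M$ be a plaque, $x\in M$ and $y=\varphi_v(x)$, with $[x,y]$ inside a chart. We claim that
$$X_w(y)\in T_xM\qquad\forall w\in E. \tag{11}$$
Near $(x,0)\in M\times\mathbb R$, the map
$$(x',\varepsilon)\mapsto x'-\varepsilon X_w(\varphi_vx')=\varphi_{-v-\varepsilon w}(\varphi_vx')$$
takes values in $O$. On a small enough neighborhood, it differs from $x'-\varepsilon X_w(y)$ by a map with arbitrarily small Lipschitz constant. If (11) failed, it would be bi-Lipschitz, and $O$ would have Hausdorff dimension at least $\nu+1$. This proves (11). Taking $v=0$ shows that $H$ is tangent to $M$.

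The proof of (8) uses only the derivative of $\varphi_v$ in the direction $X_w(y)$. By (11) this derivative exists, because $\varphi_v$ is Lipschitz and is smooth along $M$. Hence, for $x'\in M$ near $x$,
$$D(\varphi_v|_M)(x')\,X_w(\varphi_vx')=X_w(x').$$
The map $\varphi_v|_M$ is Nash and bi-Lipschitz, so it is an immersion. The identity therefore shows that $X_w\circ\varphi_v$ is Nash on $M$ near $x$. Thus $\varphi_v$ maps a neighborhood of $x$ in $M$ onto a plaque $M'$ through $y$.

Let $Z$ be the Zariski closure of $M$. It is irreducible and has dimension $\nu$. Since $X_v$ is tangent to $M$, we have $x'+sX_v(x')\in Z$ for small $s$, and hence for all $s$. So $M'\subseteq Z$, and $M'$ has the same Zariski closure as $M$.

Every point of $O$ is reached from $M$ in finitely many such steps, which proves the main assertion. If $O$ has positive measure, then $\nu=n$ and the plaques are open.

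b) Proposition 2.2 shows that a) applies. Let $O$ be a class of positive measure. Call $x\in O$ *good* if $C_{x'}=L(x')^{-1}C$ for $x'$ near $x$, with some Nash map $L$ into $\mathcal L$.

Chain maps are now Nash, and one of them has an image of dimension $n$. That map has a Nash right inverse on some open set. Denote the successive points of the chain by $x_0,\dots,x_N$. By Lemma 5.1, $C_{x_N}=L^{-1}C$ for
$$L=T(x_0)\,D\varphi_{v_1}(x_0)\cdots D\varphi_{v_N}(x_{N-1}).$$
Composing with the right inverse, we see that good points exist.

If $x$ is good, then so is $\varphi_v(x)$: by Lemma 5.1 we may use $\varphi_v(x')\mapsto L(x')D\varphi_v(x')$. Hence all points of $O$ are good. Finally, $T(x)$ and $L(x)$ have the same inverse image of $C$, so they differ by an element of $\operatorname{Aut}C$. □

By the Chow–Rashevskii theorem, a smooth bracket-generating symmetric field has a single class, so it is Nash on all of $K$. In local projective coordinates, this applies to the horizontal distribution of any smooth Riemannian foliation of an open subset of a space form, provided that this distribution is bracket-generating.

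In contrast with Lemma 3.2, "Nash" cannot be replaced by "rational" in Theorem 1.5 a).

**Example 6.1.** On $\mathbb R^3\times\mathbb R^3$, the field $H_0(x,z)=\{(v,x\times v):v\in\mathbb R^3\}$ is symmetric and bracket-generating. The function $\lambda=1+\langle x,z\rangle$ is affine along its lines; it is one of the horizontally affine functions of [15]. Hence the local diffeomorphism $(\xi,\zeta)=(x,z)/\lambda$ maps these lines to lines. It carries $H_0$ to a bracket-generating symmetric field $H$ on a ball around the origin.

The field $H$ is a graph over the first factor, and $H(\xi,\zeta)$ contains $(v,\lambda\,\xi\times v)$ for every $v\perp\zeta$. If $H$ were rational, $\lambda$ would be rational in $(\xi,\zeta)$. However,
$$\lambda=\frac{2}{1+\sqrt{1-4\langle\xi,\zeta\rangle}} .$$

## References

[1] M. A. Akivis, V. V. Goldberg: Conformal Differential Geometry and Its Generalizations, Wiley, New York (1996).

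[2] M. S. Baouendi, P. Ebenfelt, L. P. Rothschild: Algebraicity of holomorphic mappings between real algebraic sets in $\mathbb C^n$, Acta Math. 177 (1996) 225–273.

[3] M. Bianchi, N. Hadjisavvas, S. Schaible: Vector equilibrium problems with generalized monotone bifunctions, J. Optim. Th. Appl. 92 (1997) 527–542.

[4] M. Bianchi, N. Hadjisavvas, S. Schaible: On pseudomonotone maps $T$ for which $-T$ is also pseudomonotone, J. Convex Analysis 10 (2003) 149–168.

[5] M. Bianchi, S. Schaible: An extension of pseudolinear functions and variational inequality problems, J. Optim. Th. Appl. 104 (2000) 59–71.

[6] J. Bochnak, M. Coste, M.-F. Roy: Real Algebraic Geometry, Springer, Berlin (1998).

[7] S. Bochner, W. T. Martin: Several Complex Variables, Princeton University Press, Princeton (1948).

[8] H. Federer: Geometric Measure Theory, Springer, New York (1969).

[9] E. V. Ferapontov, J. Moss: Linearly degenerate PDEs and quadratic line complexes, arXiv:1204.2777.

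[10] I. M. Gelfand, M. M. Kapranov, A. V. Zelevinsky: Discriminants, Resultants, and Multidimensional Determinants, Birkhäuser, Boston (1994).

[11] M. Giaquinta, L. Martinazzi: An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs, 2nd ed., Edizioni della Normale, Pisa (2012).

[12] T. Hangan, R. Lutz: Champs d'hyperplans totalement géodésiques sur les sphères, Astérisque 107–108 (1983) 189–200.

[13] J.-M. Hwang, N. Mok: Cartan–Fubini type extension of holomorphic maps for Fano manifolds of Picard number 1, J. Math. Pures Appl. 80 (2001) 563–575.

[14] B. Kruglikov: Rational first integrals and relative Killing tensors, arXiv:2412.04151.

[15] E. Le Donne, D. Morbidelli, S. Rigot: Horizontally affine functions on step-2 Carnot algebras, arXiv:2004.08129.

[16] A. Lytchak, M. Radeschi: Algebraic nature of singular Riemannian foliations in spheres, J. Reine Angew. Math. 744 (2018) 265–273.

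[17] C. B. Morrey: On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations I, Amer. J. Math. 80 (1958) 198–218.

[18] B. Schmidt, K. Shankar, R. Spatzier: Almost isotropic Kähler manifolds, arXiv:1808.02475.

[19] G. Thompson: Killing tensors in spaces of constant curvature, J. Math. Phys. 27 (1986) 2693–2699.
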